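# Feasible Iterates with Finitely Many Auxiliary Evaluations: Limits on the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Panier, Tits and Zhou showed that a method with feasible iterates can converge superlinearly while evaluating the constraints at only finitely many auxiliary points. Their hypotheses include $C^3$ data and independent active gradients. We ask how far these two hypotheses can be relaxed.

Fix a problem whose feasible set has a cusp of order $p\ge1$ at the solution, where $p=1$ is the regular case. Suppose that a deterministic method uses derivatives up to order $s\le r$ and, after every small $C^r$ change of variables, evaluates at only finitely many infeasible points. We prove that, after some $C^\infty$ change of variables, it converges no faster than $k^{-r/(p-r)}$ if $r<p$, at best linearly if $r=p$, and with order at most an explicit number $\rho<1+(s+1)/p$ if $r>p$. For $p>1$ and $r>p$, exceeding the order $\rho$ requires, in the worst case, that a positive fraction of all evaluations be infeasible.

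When the problem is known up to the change of variables, and the latter can be evaluated, a new multistep method attains these rates for $r\le(s+1)\lfloor p\rfloor$. In that model, superlinear convergence with finitely many infeasible evaluations can be guaranteed if and only if $r>p$.

**Key words.** constrained optimization, feasibility, superlinear convergence, lower bounds, constraint qualification, stability constraints

**AMS(MOS) subject classifications.** 90C30, 65K10, 90C60

## 1. Introduction.

We study methods that generate feasible iterates for the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } g(x)\le0,$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. The Sequential Quadratic Programming (SQP) methods of [12], [13] correct each step in the manner of Mayne and Polak [11], and so evaluate $g$ at an auxiliary point in every iteration. Bonnans, Panier, Tits and Zhou [3] removed this cost. They combine a nonmonotone line search with a step $d_k$ which, near the solution, satisfies

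$$g_j(x_k)+\langle\nabla g_j(x_k),d_k\rangle\le-C\|d_k^0\|^2,\qquad j=1,\dots,m. \tag{1.1}$$

Here $d_k^0$ is the SQP step, and $C$ is doubled when the step turns out to be infeasible. We call this device a *tilt*. Their method converges two-step superlinearly and makes only finitely many auxiliary evaluations [3, Theorems 3.7 and 3.8].

Besides second order conditions and a condition on the Hessian estimates, these theorems require $C^3$ data and independent active gradients. There are reasons to want to relax both. Global convergence is proved in [3] for $C^1$ data. Such data also suffice for superlinear convergence of SQP at a nondegenerate vertex, where it reduces to Newton's method. Independence fails in an application where feasibility is often mandatory, namely design under a stability constraint. Optimal designs tend to have multiple roots [6], and the stability region is singular at such points [9].

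We show that the two hypotheses trade against each other. Let the data be of class $C^r$, and let each evaluation return derivatives up to order $s$. Suppose that, at distance $t$ from the solution, the feasible set has room for a ball of radius about $t^p$ and no more. Set

$$q=\Big\lceil\frac r{s+1}\Big\rceil,\qquad w_1=\dots=w_{q-1}=s+1,\qquad w_q=r-(q-1)(s+1). \tag{1.2}$$

The following heuristic suggests the answer. Each evaluation supplies $s+1$ interpolation conditions along the path of the iterates, and the smoothness allows $r$ conditions to be used. If the errors $e_k$ decrease quickly, the position of the boundary near the next point is therefore uncertain by about $e_{k-1}^{w_1}\cdots e_{k-q}^{w_q}$. Equating this with the available room $e_k^p$ suggests, for $r>p$, the order $\rho>1$ defined by

$$\sum_{i=1}^q w_i\,\rho^{-i}=p. \tag{1.3}$$

Comparison with a geometric series gives $\rho<1+(s+1)/p$. For $r\le p$ we put $\rho=1$.

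A method need not respect this uncertainty. It may gamble finitely often, and it may discover that the problem is smoother than $C^r$. Our first result, Theorem 3.2, shows that neither helps. A deterministic method that is eventually feasible on all small $C^r$ perturbations of a problem must keep a margin of the type (1.1) on some $C^\infty$ perturbation. Bounds on the rate follow. Table 1 lists some of them.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $p=1$ | linear | order $2$ | order $1+\sqrt2$ † | order $1+\sqrt3$ † |
| $p=2$ | $k^{-1}$ | linear | order $(1+\sqrt3)/2$ | order $(1+\sqrt5)/2$ |
| $p=3$ | $k^{-1/2}$ | $k^{-2}$ | linear | order $(1+\sqrt7)/3$ |

*Table 1. Limits for deterministic methods that use values and gradients. All entries without † are shown to be attained in the model of §2.*

The closest earlier results concern scalar equations with no feasibility requirement. For $p=1$ and integer $r$, (1.3) is the classical order equation for interpolatory iterations with memory [15]. Brent, Winograd and Wolfe [4] proved that no root-finding process using $s$ derivatives has order above $s+2$. We borrow their device of perturbations that vanish at earlier evaluation points. What is new here is the dependence on $p$, and the fact that eventual feasibility forces the rate of the $C^r$ class upon a $C^\infty$ problem.

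The proof of the latter fact is a gliding hump construction, akin to the locking sequence lemma of inductive inference [2]. The conclusion resembles the nonexistence of adaptive confidence intervals in statistics [10]. In safe optimization [5], [16], [17], margins based on Lipschitz or curvature bounds serve as sufficient conditions for feasibility. We know of no earlier result showing that finitely many infeasible evaluations limit the order of convergence.

Section 2 describes the model, and §3 contains the lower bounds. An algorithm attaining them is given in §4. Examples follow in §5 and open questions in §6. Three proofs are deferred to an appendix.

## 2. The model.

Let $X$ be the feasible set of $(P)$. We use only that it is closed, not its description by inequalities. Let $x^*\in X$ be the solution, and let $z_0\in X$ be a starting point different from $x^*$. Define the *depth* of a point by

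$$\operatorname{dep}(y)=\operatorname{dist}(y,\mathbb R^n\setminus X).$$

For a real number $p\ge1$ we consider two assumptions.

**H1.** There is $\Gamma>0$ such that $\operatorname{dep}(y)\le\Gamma\|y-x^*\|^p$ for all $y$.

**H2.** There are $\kappa>0$ and a polynomial curve $\sigma$, with $\sigma(0)=x^*$, such that $\operatorname{dep}(\sigma(t))\ge2\kappa t^p$ for $t\in[0,1]$.

When both hold we speak of a *cusp of order $p$*. The lower bounds use only H1, which holds with $p=1$ at every boundary point. Assumption H2 is a pointwise form of the polynomial cusp condition of [14].

For real $r\ge1$, a map is of class $C^r$ if it has $\lfloor r\rfloor$ continuous derivatives and, when $r$ is not an integer, the last of these is locally Hölder with exponent $r-\lfloor r\rfloor$. We write $\|\psi\|_r$ for the largest of the supremum norms of $\psi,\dots,D^{\lfloor r\rfloor}\psi$ and, when $r$ is not an integer, the global Hölder constant. Let

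$$\mathcal D^r=\{\Phi\in C^r(\mathbb R^n,\mathbb R^n)\ :\ \Phi(z_0)=z_0,\ \ \|D\Phi(x)-I\|\le\tfrac12\ \text{ for all }x\}.$$

Every $\Phi\in\mathcal D^r$ has a $C^r$ inverse, and

$$\tfrac12\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le\tfrac32\|x-x'\|. \tag{2.1}$$

The problems to be solved are

$$(P_\Phi)\qquad\min f(\Phi(x))\quad\text{s.t. }\Phi(x)\in X.$$

Fix an integer $s$ with $1\le s\le r$. A *method* is a deterministic rule that produces evaluation points $z_0,z_1,\dots$, where $z_k$ is an arbitrary function of the derivatives of $\Phi$ of orders $0,\dots,s$ at $z_0,\dots,z_{k-1}$. The method may know $(P)$ completely. If it stops, we regard it as repeating its final answer.

By the chain rule, this definition includes every deterministic algorithm that works with the objective and constraints of $(P_\Phi)$ and their first $s$ derivatives. Conversely, if the constraints of $(P)$ include a bound on each variable, then evaluating the constraints of $(P_\Phi)$ is the same as evaluating $\Phi$.

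Put

$$y_k=\Phi(z_k),\qquad e_k=\|y_k-x^*\|.$$

By (2.1), $e_k$ is within a factor of two of the distance from $z_k$ to the solution of $(P_\Phi)$. The method is *eventually feasible for $\Phi$* if $y_k\in X$ for all large $k$. An algorithm with feasible iterates and finitely many auxiliary evaluations has this property, whatever its line search. Its iteration count then differs from $k$ by a bounded amount.

## 3. Lower bounds.

Assumption H1 is in force throughout this section.

### 3.1. Necessity of the tilt.

Arrange the numbers $\min\{1,\|z_k-z_j\|\}$, $j<k$, in increasing order as $\delta_{k,1}\le\dots\le\delta_{k,k}$, and let $\delta_{k,i}=1$ for $i>k$. With the weights (1.2), set

$$\Pi_k=\prod_{i=1}^q\delta_{k,i}^{\,w_i}.$$

Thus $\Pi_k=0$ exactly when $z_k$ repeats an earlier point. The following lemma is proved in the appendix.

LEMMA 3.1. *There is $A=A(n,r,s)\ge1$ with the following property. Whenever $\Pi_k>0$, some $\phi\in C^\infty(\mathbb R^n,\mathbb R)$ satisfies $\|\phi\|_r\le A$ and $\phi(z_k)=\Pi_k$, and vanishes together with its first $s$ derivatives at $z_0,\dots,z_{k-1}$.*

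THEOREM 3.2. *Let $0<\epsilon\le1/2$. Suppose that a method is eventually feasible for every $\Phi\in\mathcal D^r$ with $\|\Phi-\mathrm{id}\|_r\le\epsilon$. Then there are such a map $\Phi$ of class $C^\infty$, a number $c>0$ and an index $N$ for which $e_k>0$ for all $k$ and*

$$\operatorname{dep}(y_k)\ge c\,\Pi_k\qquad\text{for all }k>N. \tag{3.1}$$

*Proof.* Put $c_\nu=\epsilon2^{-\nu-1}/A$. Starting from $\Phi_0=\mathrm{id}$ and $N_0=0$, we construct $C^\infty$ maps $\Phi_\nu$ and increasing indices $N_\nu$ such that, in the run on $\Phi_\nu$, we have $e_j>0$ for $j\le N_\nu$.

Run the method on $\Phi_\nu$. Let $k$ be the first index beyond $N_\nu$ at which

$$\operatorname{dep}(y_k)<c_\nu\Pi_k,$$

with $k=\infty$ if there is none. For $N_\nu<j<k$, either $z_j$ repeats an earlier point or $\operatorname{dep}(y_j)>0=\operatorname{dep}(x^*)$. By induction, $e_j>0$ for all $j<k$. If $k=\infty$, the theorem therefore holds with $\Phi_\nu$, $c_\nu$ and $N_\nu$.

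Otherwise $\Pi_k>0$, and there is a vector $v$ with $\|v\|<c_\nu\Pi_k$ and $y_k+v\notin X$. With $\phi$ from Lemma 3.1, set

$$\Phi_{\nu+1}=\Phi_\nu+\frac{\phi}{\Pi_k}\,v,\qquad N_{\nu+1}=k.$$

The information at $z_0,\dots,z_{k-1}$ is unchanged, so the run on $\Phi_{\nu+1}$ produces the same points $z_0,\dots,z_k$. The last of them is now infeasible, and in particular $e_k>0$. Moreover,

$$\|\Phi_{\nu+1}-\Phi_\nu\|_r\le\epsilon2^{-\nu-1}.$$

All these maps therefore lie in $\mathcal D^r$, within $\epsilon$ of the identity.

Suppose that the construction never stops. Then $\Phi_\nu-\mathrm{id}$ converges in the norm $\|\cdot\|_r$, and the limit map $\Phi_\infty$ lies in $\mathcal D^r$, within $\epsilon$ of the identity. Since $s\le r$, the maps $\Phi_\infty$ and $\Phi_\nu$ give the same information at $z_0,\dots,z_{N_\nu}$. Hence all the points $z_{N_1},z_{N_2},\dots$ are infeasible in the run on $\Phi_\infty$. This contradicts the hypothesis. □

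For $r=2$, inequality (3.1) says that each point lies inside the feasible set by a fixed multiple of its squared distance to the earlier points, once that distance is below one. This is the kind of margin that (1.1) is designed to provide.

### 3.2. Rates of convergence.

Write $L_k=\max\{0,\log(1/e_k)\}$.

LEMMA 3.3. *Let $k\ge1$ and $e_0,\dots,e_k>0$. Suppose that $L_j\le U_j$ for $j<k$, where $U_0\le\dots\le U_{k-1}$. Then either*

(i) *$L_k\le U_{k-1}+\log2$, or*

(ii) *$L_k=\log(1/e_k)$ and $\log(1/\delta_{k,i})\le U_{k-i}+\log3$ for $i=1,\dots,k$.*

*Proof.* If (i) fails, then $e_k<\frac12\min\{1,e_j\}$ for all $j<k$. By (2.1),

$$\|z_k-z_j\|\ge\tfrac23(e_j-e_k)\ge\tfrac13e_j.$$

Thus $\min\{1,\|z_k-z_j\|\}\ge\frac13\exp(-U_j)$. Sorting both sides gives (ii). □

THEOREM 3.4. *Under the hypothesis of Theorem 3.2, and for the $C^\infty$ map $\Phi$ obtained there, there is $B>1$ such that, for all $k\ge1$,*

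$$e_k\ \ge\ \begin{cases}B^{-1}k^{-r/(p-r)}&\text{if }r<p,\\ B^{-k}&\text{if }r=p,\\ \exp(-B\rho^k)&\text{if }r>p.\end{cases}$$

*Proof.* We may assume $N\ge q$. By H1 and (3.1),

$$\Gamma e_k^p\ge c\,\Pi_k\qquad(k>N). \tag{3.2}$$

First let $r\le p$, and put $m_k=\min\{1,e_0,\dots,e_k\}>0$. If $m_k<m_{k-1}$, then $e_k=m_k$, and (2.1) shows that every $\delta_{k,i}$ is at least $\frac23(m_{k-1}-m_k)$. Since $\sum w_i=r$, (3.2) gives a constant $K$ with

$$m_{k-1}-m_k\le K m_k^{p/r}\qquad(k>N).$$

If $r=p$, it follows that $m_k\ge m_{k-1}/(1+K)$. If $r<p$, put $\beta=p/r-1$. Then

$$m_k^{-\beta}-m_{k-1}^{-\beta}\le\beta m_k^{-\beta-1}(m_{k-1}-m_k)\le\beta K,$$

so that $m_k^{-\beta}=O(k)$. This proves the first two cases.

Now let $r>p$. Put $K'=\log(\Gamma/c)+r\log3$, choose $b\ge0$ with $(r-p)b\ge K'$, and let $U_k=B\rho^k-b$. Take $B$ so large that $B(\rho-1)\ge\log2$ and $L_j\le U_j$ for $j\le N$. We show by induction that $L_k\le U_k$ for all $k$.

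In case (i) of Lemma 3.3, this follows from the choice of $B$. In case (ii), (3.2) and (1.3) give

$$pL_k\le K'+\sum_{i=1}^qw_i\,(B\rho^{k-i}-b)=pB\rho^k-rb+K'\le pU_k.\qquad\square$$

### 3.3. Infinitely many infeasible evaluations.

When $p>1$, occasional infeasible evaluations do not raise the order. Let $I_k$ be the number of indices $j\le k$ with $y_j\notin X$. In the next theorem we also allow $r=\infty$. In that case $w_i=s+1$ for all $i\ge1$, and $\rho=1+(s+1)/p$.

THEOREM 3.5. *Let $s\le r\le\infty$. For every method there is $\Phi\in\mathcal D^r$ with the following property. For each $\tau>\rho$ there is $B$ such that*

$$\min_{j\le k}e_j\ge\exp\big(-B\,\tau^k\,p^{I_k}\big)\qquad\text{for all }k.$$

*In particular, let $p>1$ and $\bar\rho>\rho$. If this run satisfies $\min_{j\le k}e_j\le\exp(-\bar\rho^{\,k})$ for all large $k$, then*

$$\liminf_{k\to\infty}\frac{I_k}k\ \ge\ \frac{\log(\bar\rho/\rho)}{\log p}.$$

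The proof is in the appendix. For $p=1$ and $r=\infty$ one recovers the bound $s+2$ of [4].

For comparison, Newton's method for $\Phi(x)=x^*$ converges locally with order two for every $\Phi\in\mathcal D^2$, whatever $X$ is. Under H2, a bounded number of further Newton steps aimed at $\sigma(e_k)$ turns any late iterate into a feasible point with error $O(e_k)$. Indeed, $j$ such steps leave a residual $O(e_k^{2^j})$, and it suffices that $2^j>p$. Any loss below order two for $r\ge2$ is thus due to where the evaluations are made.

## 4. An algorithm that attains the bounds.

We now assume H2 and that $r$ is finite. The plan is to follow the curve $\Phi^{-1}\circ\sigma$ by Hermite extrapolation, as in continuation methods [1], but with no corrector.

The difficulty is that the earlier points miss this curve, so their data are inexact. We therefore bend the curve at each step, making it pass through the images of the earlier points and through the next target. The data then become exact. A tolerance on the misses keeps the derivatives of the bent curves bounded.

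As in [3], a parameter $C\ge1$ is doubled after each failure. For $j\ge0$ let

$$t_j=\begin{cases}(1+j/C)^{-r/(p-r)}&\text{if }r<p,\\ \exp(-j/C)&\text{if }r=p,\\ C^{-1}\exp(-\rho^j)&\text{if }r>p,\end{cases}$$

and put

$$h_j=\min_{i\ne j}|t_j-t_i|,\qquad\eta_j=\min\{\kappa t_j^p,\ h_j^q\}.$$

A point $x_j$ is accepted if

$$\|\Phi(x_j)-\sigma(t_j)\|\le\eta_j. \tag{4.1}$$

By H2, accepted points are feasible.

**Algorithm 4.1.**

*Parameters.* $r$, $s$, $p$, $\kappa$, $\sigma$, and $\ell=\max\{2,\lceil r\rceil\}$.

*Data.* $z_0$.

*Step 0. Initialization.* Evaluate at $z_0$ and set $C=1$.

*Step 1. Start of a run.* For $j=0,\dots,q-1$, apply the iteration $x\leftarrow x-\Phi(x)+\sigma(t_j)$, starting from the latest evaluation point, until a point $x_j$ satisfying (4.1) is found. Then set $j=q$.

*Step 2. Extrapolation.*

- *i.* Let $\pi$ be the polynomial of degree at most $q$ with $\pi(t_j)=0$ and $\pi(t_{j-i})=\Phi(x_{j-i})-\sigma(t_{j-i})$ for $i=1,\dots,q$. Put $\gamma=\sigma+\pi$ and $F=\Phi^{-1}\circ\gamma$.
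- *ii.* List $t_{j-1},\dots,t_{j-q}$ in this order, writing each $s+1$ times in succession. Let $\xi_1,\dots,\xi_\ell$ be the first $\ell$ entries, and let $H$ be the Hermite interpolant of $F$ of degree less than $\ell$ at these nodes.
- *iii.* Set $x_j=H(t_j)$ and evaluate there.

*Step 3. Updates.* If (4.1) holds, replace $j$ by $j+1$ and return to Step 2. Otherwise double $C$ and return to Step 1. □

Step 1 terminates because its iteration is a contraction. The data needed in Step 2 are available: $F(t_{j-i})=x_{j-i}$, and the first $s$ derivatives of $F$ at $t_{j-i}$ are found by differentiating $\Phi\circ F=\gamma$.

For $r=2$, $s=p=1$ and affine $\sigma$, Step 2 is a Newton step plus a tilt proportional to $t_j=Ct_{j-1}^2$. In this case the algorithm reduces to a form of (1.1).

For $j\ge q$ put

$$\Omega_j=\prod_{i=1}^q(t_{j-i}-t_j)^{w_i}.$$

The following estimate is proved in the appendix.

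LEMMA 4.2. *Fix $\Phi\in\mathcal D^r$. There is a nondecreasing function $\omega$, independent of $C$ and $j$, such that every point produced in Step 2 satisfies*

$$\|\Phi(x_j)-\sigma(t_j)\|\le\omega(t_{j-q}-t_j)\,\Omega_j.$$

*If $r>1$, then $\omega$ can be taken constant. If $r=1$, it can be taken with $\omega(t)\to0$ as $t\to0$.*

THEOREM 4.3. *Assume H2 and $s\le r\le(s+1)\lfloor p\rfloor$. For every $\Phi\in\mathcal D^r$, Algorithm 4.1 is eventually feasible, and there is $c>0$ such that*

$$e_k=\begin{cases}O(k^{-r/(p-r)})&\text{if }r<p,\\ O(\exp(-ck))&\text{if }r=p,\\ O(\exp(-c\rho^k))&\text{if }r>p.\end{cases}$$

The upper restriction on $r$ holds automatically when $r\le p$.

*Proof.* We first show that no failure occurs once $C$ is large. In the estimates that follow, implied constants are independent of $C$ and of $j\ge q$.

Let $r>p$. Then $t_{i+1}/t_i\le\exp(1-\rho)<1$ for all $i$, so $h_j\asymp t_j$. The restriction on $r$ means that $q\le p$, and hence $\eta_j\asymp t_j^p$. By (1.3),

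$$\Omega_j\le\prod_{i=1}^q t_{j-i}^{w_i}=C^{-r}\exp(-p\rho^j)=C^{p-r}t_j^p.$$

Thus $\Omega_j/\eta_j=O(C^{p-r})$.

Let $r\le p$, and regard $j$ as a real variable. Then $-dt_j/dj$ is a constant multiple of $t_j^{p/r}/C$, and $t_j$ changes by a bounded factor when $j$ changes by at most $q+1$. Hence

$$h_j\asymp t_{j-i}-t_j\asymp t_j^{p/r}/C\quad(1\le i\le q),\qquad\Omega_j\asymp h_j^r. \tag{4.2}$$

We have $q<r$ when $r>1$, and $q=1$ when $r=1$. It follows that $\Omega_j/\eta_j=O(C^{-r}+C^{q-r})$.

For $r>1$, therefore, $\Omega_j/\eta_j\to0$ uniformly in $j$ as $C\to\infty$. For $r=1$ this ratio is bounded, while $\omega(t_{j-1}-t_j)\to0$ uniformly. In both cases Lemma 4.2 gives (4.1) at every step, provided that $C$ is large enough.

So only finitely many runs are started, and each run except the last makes finitely many evaluations. In the last run, every point produced in Step 2 is feasible and satisfies $\|\Phi(x_j)-x^*\|=O(t_j)$. These points are the $z_k$ with $k-j$ constant, which gives the stated rates. □

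COROLLARY 4.4. *Assume H1 and H2, and let $s\le r<\infty$. A method that is eventually feasible and satisfies $e_k^{1/k}\to0$ for every $\Phi\in\mathcal D^r$ exists if and only if $r>p$.*

*Proof.* Necessity follows from Theorem 3.4. For sufficiency, run Algorithm 4.1 with $r$ replaced by $\min\{r,(s+1)\lfloor p\rfloor\}$, which still exceeds $p$. □

At a sharp minimizer, the late points can also serve as the iterates of a monotone method.

PROPOSITION 4.5. *In addition to the hypotheses of Theorem 4.3, assume H1. Suppose that $f$ is $C^1$ and that $f(y)-f(x^*)\ge c'\|y-x^*\|$ for some $c'>0$ and all $y\in X$ near $x^*$. Then $f(y_k)$ is eventually strictly decreasing.*

*Proof.* In the last run, $\operatorname{dep}(\Phi(x_j))\ge\kappa t_j^p$. By H1 and the growth condition, $f(\Phi(x_j))-f(x^*)\asymp t_j$. This settles the case $r>p$, where $t_{j+1}/t_j\to0$.

The same argument applied to $\sigma(t)$ gives $(f\circ\sigma)'(0)>0$. If $r\le p$, Lemma 4.2 and (4.2) give $\Phi(x_j)-\sigma(t_j)=o(h_j)$ as $j\to\infty$. Since $h_j$ and $h_{j+1}$ are at most $t_j-t_{j+1}$, the decrease of $f\circ\sigma$ eventually dominates these errors. □

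*Remark.* For $p<r\le s+1$, where $\rho=r/p$, the trade-off in Theorem 3.5 is also sharp. Fix $1<\beta<r/p$ and $\theta\in[0,1]$. Obtain $z_{k+1}$ by evaluating the Taylor polynomial of $\Phi^{-1}$ at $y_k$, of degree $\lceil r\rceil-1$, at a target point. The target is $x^*$ for a set of indices of density $\theta$, and $\sigma(e_k^\beta)$ for the others. If $e_k>1$, or if the step fails to halve $e_k$, use instead the contraction of Step 1 aimed at $x^*$, which does halve it.

The target is missed by $O(e_k^r)$, so this safeguard is eventually idle. Steps of the second kind are eventually feasible because $p\beta<r$. The resulting order is at least $r^\theta\beta^{1-\theta}$, which tends to $\rho\,p^\theta$ as $\beta\to r/p$.

## 5. Examples.

### 5.1. Regular problems.

Assumptions A1–A3 of [3] are that the data be $C^1$, that the initial feasible level set be compact, and that the active gradients be independent at every feasible point.

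COROLLARY 5.1. *Suppose that a deterministic algorithm uses values and gradients, generates feasible iterates, and makes finitely many auxiliary evaluations on every problem satisfying A1–A3. Then in every dimension there is a $C^\infty$ problem satisfying A1–A3 with the following two properties.*

(i) *It has a single Karush–Kuhn–Tucker point, at which second order sufficiency and strict complementarity hold.*

(ii) *For some $B>1$ and all $k\ge1$, the $k$th iterate is at distance at least $B^{-k}$ from that point.*

*Proof.* Let $(P)$ be the minimization of $x_1+\dots+x_n$ over $x\ge0$, with $z_0=(1,\dots,1)$. Every $(P_\Phi)$ with $\Phi\in\mathcal D^1$ satisfies A1–A3. Its only Karush–Kuhn–Tucker point is the vertex $\Phi^{-1}(0)$, where all multipliers equal one and the second order condition is vacuous. Apply Theorem 3.4 with $r=s=p=1$. □

On the smooth problems in this proof, the algorithm of [3] with $H_k=I$ converges two-step superlinearly or terminates at the solution. So Theorem 3.8 of [3] does not extend to $C^1$ data, and no deterministic first order replacement can extend it while keeping superlinear convergence.

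Similarly, for $p=1$ and $1<r<2$ we have $\rho=r$. A method that is eventually feasible throughout $\mathcal D^r$ therefore loses quadratic convergence on some $C^\infty$ problem. Newton's method, in contrast, exploits smoothness without being told of it. These lower bounds apply to every problem whose solution lies on the boundary, whether or not it is a vertex.

### 5.2. The Kuhn–Tucker cusp.

Problem 13 of [8] is

$$\min\ (x_1-2)^2+x_2^2\quad\text{s.t. } x_2\le(1-x_1)^3,\quad x_1\ge0,\quad x_2\ge0.$$

It has the sharp minimizer $x^*=(1,0)$. On $X$ we have $\operatorname{dep}(x)\le x_2\le\|x-x^*\|^3$. Along $\sigma(t)=(1-t/2,\ t^3/16)$, every constraint has slack at least $t^3/16$. So H1 and H2 hold with $p=3$.

With the $C^3$ smoothness assumed in [3], eventual feasibility thus limits the worst case to linear convergence, even if third derivatives are used. With $C^6$ data and gradients only, the optimal order is the root $\rho\approx1.446$ of

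$$2(\rho^{-1}+\rho^{-2}+\rho^{-3})=3.$$

By Theorem 3.5, a gradient method that has order two for all $\Phi\in\mathcal D^\infty$ must, for some such $\Phi$, make asymptotically more than 16% of its evaluations at infeasible points.

### 5.3. Stability constraints.

For $n\ge2$, let $X$ be the set of $a\in\mathbb R^n$ for which all roots of

$$\lambda^n+a_1\lambda^{n-1}+\dots+a_n$$

lie in the closed left half-plane. The map $\Phi$ now sends design parameters to the coefficients of a characteristic polynomial. Let $f(a)=a_1+a_2$.

PROPOSITION 5.2. *The origin is the unique minimizer of $f$ on $X$. It is a sharp minimizer, and a cusp of order $p=\lceil n/2\rceil$.*

*Proof.* For $a\in X$, the polynomial is a product of $\lfloor n/2\rfloor$ factors $\lambda^2+\alpha_i\lambda+\beta_i$ and, if $n$ is odd, one factor $\lambda+\alpha_0$. All $\alpha_i$ and $\beta_i$ are nonnegative, with $\sum\alpha_i=a_1$ and $\sum\beta_i\le a_2$. Each $a_j$ is a polynomial in these numbers without constant term. This gives uniqueness and sharpness.

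The coefficient $a_n$ is a product of $p$ of these numbers, so $0\le a_n\le\|a\|^p$. Points with $a_n<0$ are infeasible. Hence $\operatorname{dep}(a)\le a_n$, and H1 follows.

For H2 we use the Routh–Hurwitz criterion [7]: all roots lie in the open left half-plane if and only if the leading principal minors of $(a_{2j-i})_{i,j=1}^n$ are positive, where $a_0=1$ and $a_l=0$ for $l\notin\{0,\dots,n\}$.

Let $0<t\le1$. Multiplying the roots by $\sqrt t$ replaces $a_j$ by $t^{j/2}a_j$. Multiplying the coefficients of odd index by $\sqrt t$ scales the odd rows of the matrix. Both operations preserve strict stability, and hence so does their composition

$$T_t=\operatorname{diag}\big(t^{\lceil j/2\rceil}\big)_{j=1}^n.$$

Choose a ball of strictly stable points, with center $\bar a$ and radius $2\kappa$, and put $\sigma(t)=T_t\bar a$. The image of this ball under $T_t$ contains the ball of radius $2\kappa t^p$ about $\sigma(t)$. □

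Consequently, for $\Phi\in\mathcal D^3$, superlinear convergence with finitely many unstable trial designs can be guaranteed if and only if $n\le4$. However smooth the dependence on the parameters, an eventually feasible gradient method cannot guarantee an order above $1+2/\lceil n/2\rceil$.

## 6. Concluding remarks.

A margin of the kind introduced in [3] is necessary for deterministic methods to be eventually feasible on a whole smoothness class. In the model of §2 it is compatible with superlinear convergence exactly when the smoothness exceeds the order of the cusp.

Three questions remain open.

1. For $r>(s+1)\lfloor p\rfloor$ we have not determined the optimal order. It lies between the roots of (1.3) for $(s+1)\lfloor p\rfloor$ and for $r$.
2. Our lower bounds do not cover randomized methods.
3. Algorithm 4.1 needs the model problem and the curve $\sigma$, so it is not a general purpose solver. We do not know whether its rates can be attained when the shape of the cusp must also be learned.

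## Appendix

**Proof of Lemma 3.1.** Let $\delta=\delta_{k,q}\in(0,1]$ and $J=\{j<k:\|z_j-z_k\|<\delta\}$. Then $|J|\le q-1$. For $j\in J$ put $u_j=(z_j-z_k)/\delta$, so that $0<\|u_j\|<1$.

Fix a $C^\infty$ function $\chi$ with $\chi(0)=1$ and compact support in the open unit ball. Define

$$\tilde\phi(u)=\chi(u)\prod_{j\in J}\Big\langle u_j-u,\ \frac{u_j}{\|u_j\|}\Big\rangle^{s+1},\qquad\phi(x)=\delta^r\,\tilde\phi\Big(\frac{x-z_k}\delta\Big).$$

The polynomial factor has bounded degree and bounded coefficients, so $\|\tilde\phi\|_r\le A(n,r,s)$. Since $\delta\le1$, we have $\|\phi\|_r\le\|\tilde\phi\|_r$.

For $j\in J$, the function $\phi$ vanishes at $z_j$ together with its first $s$ derivatives. The other earlier points lie outside its support. Finally, $\delta_{k,i}=\delta$ for $|J|<i\le q$, and therefore

$$\phi(z_k)=\delta^r\prod_{j\in J}\|u_j\|^{s+1}=\delta^r\prod_{i=1}^q(\delta_{k,i}/\delta)^{w_i}=\Pi_k.\qquad\square$$

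**Proof of Theorem 3.5.** If $r$ is finite, let $r_k=r$. If $r=\infty$, let $r_k\ge s$ be integers tending to infinity so slowly that $\log A(n,r_k,s)=O(k)$. Write $A_k=A(n,r_k,s)$, and form $\Pi_k$ with the weights that belong to $r_k$. These are at most the weights $w_i$ that belong to $r$, where for finite $r$ we set $w_i=0$ for $i>q$.

Start with $\Phi_0=\mathrm{id}$. For $k\ge1$, the map $\Phi_{k-1}$ determines $z_k$. If $z_k$ repeats an earlier point, put $\Phi_k=\Phi_{k-1}$. Otherwise let

$$u_k=2^{-k-1}\Pi_k/A_k.$$

Move $\Phi_{k-1}(z_k)$ radially away from $x^*$ by $u_k/2$, in any direction if the two points coincide. This gives a point $y'$ with $\|y'-x^*\|\ge u_k/2$. If $\operatorname{dep}(y')\ge u_k/4$, let $y=y'$. If not, choose $y\notin X$ within $u_k/4$ of $y'$. With $\phi$ from Lemma 3.1, put

$$\Phi_k=\Phi_{k-1}+\frac\phi{\Pi_k}\,\big(y-\Phi_{k-1}(z_k)\big).$$

Then $\|\Phi_k-\Phi_{k-1}\|_{r_k}\le2^{-k-1}$, so the maps converge to some $\Phi\in\mathcal D^r$. Later changes preserve the information at earlier points. The run on $\Phi$ is therefore the constructed one, and $e_k>0$ for all $k$.

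At a new infeasible point we have $e_k\ge u_k/4$. At a new feasible point, H1 gives $\Gamma e_k^p\ge u_k/4$. Hence there is a constant $K$ such that, at every new point,

$$p_k\log(1/e_k)\le\log(1/\Pi_k)+Kk, \tag{A.1}$$

where $p_k=p$ if $y_k\in X$ and $p_k=1$ otherwise.

Fix $\tau>\rho$. Then $W=\sum_iw_i\tau^{-i}<p$. Put $U_k=B\tau^kp^{I_k}$, with $B$ so large that $L_0\le B$, that $B(\tau-1)\ge\log2$, and that

$$(p-W)B\tau^k\ge\big(K+(s+1)\log3\big)k\qquad\text{for all }k.$$

We prove $L_k\le U_k$ by induction. Case (i) of Lemma 3.3 is immediate. In case (ii) the point $z_k$ is new, and (A.1) gives

$$p_kL_k\le W B\tau^kp^{I_{k-1}}+\big(K+(s+1)\log3\big)k\le p\,B\tau^kp^{I_{k-1}}=p_kU_k.$$

Since $U_k$ is nondecreasing, the first assertion follows.

For the second, we have $\bar\rho^{\,k}\le B\tau^kp^{I_k}$ for large $k$. Take logarithms, divide by $k$, and let first $k\to\infty$ and then $\tau\downarrow\rho$. □

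**Proof of Lemma 4.2.** By Lagrange's formula,

$$\pi(t)=\sum_{i=1}^q\big(\Phi(x_{j-i})-\sigma(t_{j-i})\big)\prod_{\substack{0\le l\le q\\ l\ne i}}\frac{t-t_{j-l}}{t_{j-i}-t_{j-l}}.$$

In the $i$th term, the vector has norm at most $h_{j-i}^q$ by (4.1), and the denominator has modulus at least $h_{j-i}^q$. Each term is thus a vector of norm at most one times a monic polynomial of degree $q$ with roots in $[0,1]$. So all the curves $\gamma$ lie in a bounded set of polynomials of bounded degree, independent of $C$ and $j$.

Since $\Phi^{-1}$ is of class $C^r$, the derivatives $F^{(\ell-1)}$ have a common modulus of continuity $\mu$ on $[0,1]$. If $r>1$, we may take $\mu(t)=Kt^{r-\ell+1}$ with $K$ constant.

Newton's form of the interpolant gives

$$F(t_j)-H(t_j)=\big(F[\xi_1,\dots,\xi_{\ell-1},t_j]-F[\xi_1,\dots,\xi_\ell]\big)\prod_{i<\ell}(t_j-\xi_i).$$

By the Hermite–Genocchi formula, each of these divided differences is $1/(\ell-1)!$ times a weighted average of $F^{(\ell-1)}$ over $[t_j,\xi_\ell]$. As $\xi_\ell=t_{j-q}$, we obtain

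$$\|F(t_j)-H(t_j)\|\le\mu(t_{j-q}-t_j)\prod_{i<\ell}(\xi_i-t_j).$$

The right side equals $K\Omega_j$ if $r>1$, and $\mu(t_{j-1}-t_j)\,\Omega_j$ if $r=1$. Since $\Phi(F(t_j))=\sigma(t_j)$ and $H(t_j)=x_j$, the lemma follows from (2.1). □
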